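# Forecasting chaos from one noisy trajectory at a polynomial rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaotic system is usually forecast by learning its update map from a recorded trajectory and iterating that map. Measurement noise makes this an errors-in-variables problem. Under Gaussian noise the trajectory itself cannot be recovered, and deconvolution learns the map only at a logarithmic rate. We show that uniformly hyperbolic systems escape this barrier. Along their orbits, every Lipschitz function of the state is exponentially close to a polynomial in the neighboring states whose degree in each variable is bounded. Using a low-rank representation of these polynomials, we give a polynomial-time algorithm that learns the map and the distribution of the hidden states from $n$ observations with error $n^{-c/\log(2+\sigma)}$, at every noise level $\sigma$. No parametric model and no mixing are assumed. The resulting forecasts remain accurate for order $\log n/\log(2+\sigma)$ steps. For Gaussian noise with $\sigma\ge2$, we prove that the exponent and the horizon are optimal up to constant factors.

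## 1 Introduction

Forecasting a deterministic system from its own past is a basic problem of learning from time series. The local approximation methods of Farmer and Sidorowich (1987) and Casdagli (1989) belong to a family that now includes kernel methods and reservoir computers (see Berry and Das, 2023). These methods learn a one-step map and iterate it. Chaos amplifies errors exponentially, so a one-step error that is polynomially small in the record length $n$ gives a forecast horizon of order $\log n$. Viswanath, Liang and Serkh (2013) discuss this horizon for noise-free records.

We consider records in which every observation carries independent noise of a fixed size. The noise then corrupts the inputs of the regression as well as its outputs, and least squares is inconsistent. Deconvolution restores consistency, but for Gaussian noise its error is a power of $1/\log n$. Such an error guarantees only about $\log\log n$ accurate steps. The question is whether a polynomial rate, and with it the logarithmic horizon, survives the noise.

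We answer this question positively for uniformly hyperbolic systems. Our approach replaces high-degree functions of one observation by low-degree functions of order $\log n$ consecutive observations. Averages of the latter can be corrected for noise at polynomial cost. The algorithm forms their corrected Gram matrix, keeps its leading eigenspace, and computes the Fourier transform of the hidden distribution inside that space.

We prove that the error is $n^{-c/\log(2+\sigma)}$ along every orbit, and we derive the forecast horizon. We then show that the dependence on the noise level $\sigma$ cannot be improved, even for smooth maps. For Gaussian noise, we also show that $\sigma$ need not be known.

Several works study the same observation model. Lalley (1999) and Lalley and Nobel (2006) recover the orbit of a hyperbolic system when the noise is bounded and small. They also show that under Gaussian noise this is impossible once the system has homoclinic pairs, even if the map is known. McGoff, Mukherjee, Nobel and Pillai (2015) prove consistency of maximum likelihood, without rates, for parametrized families that include Axiom A systems. McGoff and Nobel (2020) analyze least squares for families of zero entropy. Steinwart and Anghel (2009) learn the best predictor based on noisy inputs, which differs from the map. Navarrete and Viswanath (2018) remove noise from finely sampled flows by smoothing in time. The survey of McGoff, Mukherjee and Pillai (2015) lists finite-sample error bounds among the open directions. To our knowledge, no polynomial rate was known for a nonparametric class of chaotic maps under Gaussian noise of fixed variance.

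Other works supply some of our tools. Unbiased estimation of moments under additive noise is classical (Lindsay, 1989; Wu and Yang, 2020), and our estimate of $\sigma$ adapts Lindsay's moment-matrix criterion. Recovering a measure from a compressed multiplication operator is the principle of Gauss quadrature (Golub and Welsch, 1969). Small singular directions are discarded for stability by Broomhead and King (1986) for delay vectors, and by Goldberg and Ritov (2008) for local reconstruction weights. Expanding a function along longer and longer itineraries is standard in hyperbolic dynamics (Bowen, 1975). The new ingredient is the degree reduction in Lemma 4.1. It is related in spirit to the robust polynomials of Sherstov (2013), which control total degree rather than the degree in each variable.

Section 2 describes the problem, and Section 3 explains why short windows lose resolution. Section 4 presents the algorithm. Section 5 states the theorems, and Section 6 gives examples. All proofs are in the Appendix.

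## 2 Description of the forecasting problem

Let $I=[-1,1]^m$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean and operator norms. A prime on a vector or matrix denotes transposition. For a polynomial $P$, $\|P\|_\infty$ is the supremum of $|P|$ when all variables range over $[-1,1]$.

The hidden signal is a sequence $x=(x_t)_{t\in\mathbb Z}$ in $I$. We observe
$$y_t=x_t+\sigma\xi_t,\qquad t=1,\dots,n .$$
The vectors $\xi_t$ are i.i.d. and independent of $x$. Their law is known and has finite moments of all orders. The main example is the standard Gaussian law. The level $\sigma$ is known, except in Theorem 5.4.

Fix $r\ge1$ and call $X_t=(x_t,\dots,x_{t+r-1})$ the state. It evolves by $X_{t+1}=f(X_t)$ for an unknown map $f$. The case $r=1$ is full observation, and larger $r$ corresponds to delay coordinates.

There are two goals. The first is to estimate the empirical law $\nu_n$ of the clean blocks $(x_t,\dots,x_{t+r})$, $1\le t\le n-r$. This is a measure on $[-1,1]^p$, where $p=m(r+1)$. It records both where the states lie and where $f$ sends them. The error is measured by
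$$W_1(\nu,\tilde\nu)=\sup\Big\{\int\varphi\,d\nu-\int\varphi\,d\tilde\nu:\ \varphi\text{ is 1-Lipschitz}\Big\}.$$

The second goal is to forecast $X_{n+1+t}$ from the record and the initial state $X_{n+1}$. An error in the initial state is amplified even when $f$ is known. We therefore supply this one state exactly, so that the horizon measures only what is lost in learning.

## 3 Loss of resolution in short windows

A method based on the pairs $(y_t,y_{t+1})$ faces a deconvolution problem. For independent samples and Gaussian noise, the optimal rates are powers of $1/\log n$. This holds both for the regression function (Fan and Truong, 1993) and for the hidden distribution (Dedecker and Michel, 2013).

An example shows where this loss comes from and how a long window avoids it. Let $x_t$ lie on the unit circle of $\mathbb C$, with $x_{t+1}=x_t^2$ and standard Gaussian noise in $\mathbb R^2$. To resolve the scale $1/k$ we need averages of $x_t^k$. The statistic $y_t^k$ is unbiased, but its second moment is at least $k!\,(2\sigma^2)^k$.

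Now write $k=\sum_jk_j2^j$ with $k_j\in\{0,1\}$. The dynamics gives
$$x_t^k=\prod_jx_{t+j}^{k_j}. \tag{1}$$
Hence $\prod_jy_{t+j}^{k_j}$ is also unbiased. Its second moment is at most $(1+2\sigma^2)^{1+\log_2k}$, which is polynomial in $k$.

Two difficulties remain. Identity (1) is algebraic and special to this map. Moreover, any substitute for it will depend on the map, which is unknown. The next section deals with both.

## 4 Low-rank representation of long windows

We begin with the property of hyperbolic systems that we need. Let $0<\theta<1$, $\delta>0$ and $C_0\ge2$. A nonempty shift-invariant set $\Sigma\subset I^{\mathbb Z}$ is *$(\delta,\theta,C_0)$-expansive* if, for all $x,z\in\Sigma$ and $k\ge1$,
$$\max_{|j|<k}|x_j-z_j|\le\delta\quad\Longrightarrow\quad|x_0-z_0|\le C_0\theta^k. \tag{2}$$
That is, a coarse description of a long window determines its center accurately. The following lemma takes the place of (1).

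**Lemma 4.1.** *Let $\Sigma$ be $(\delta,\theta,C_0)$-expansive and put $b=\theta^{-1/4}$. There are an integer $M$ and a constant $C$, depending only on $m,r,\delta,\theta,C_0$, with the following property. For every 1-Lipschitz $\varphi:I^{r+1}\to[-1,1]$ and every $L\ge1$, there is a polynomial $P$ in $x_{-L},\dots,x_L$, of degree less than $M$ in each scalar variable, such that $\|P\|_\infty\le C$ and*
$$|P(x)-\varphi(x_0,\dots,x_r)|\le Cb^{-L}\qquad\text{for all }x\in\Sigma .$$

The proof is in Appendix A.1. The essential point is that $M$ does not grow with the accuracy.

Let $L\ge r$. Denote by $\mathcal P_L$ the space of polynomials in $x_{-L},\dots,x_L$ of degree at most $M$ in each variable. Its basis of monomials $x^\alpha$ has $N=(M+1)^{m(2L+1)}$ elements. Bounding coefficients one variable at a time gives a constant $B=B(M,m)\ge2$ such that the coefficient vector of every $P\in\mathcal P_L$ has Euclidean norm at most $B^L\|P\|_\infty$.

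For a polynomial $Q$ in the window, write
$$\langle Q\rangle=\frac1{n-2L}\sum_{t=L+1}^{n-L}Q(x_{t-L},\dots,x_{t+L}).$$
For each $\alpha_0\in\mathbb N^m$ there is a unique polynomial $H_{\alpha_0}$ with $\mathbb E H_{\alpha_0}(z+\sigma\xi_1)=z^{\alpha_0}$ for all $z$. It is obtained from the noise moments by solving a triangular system. Replacing each monomial $\prod_jx_{t+j}^{\alpha_j}$ in $\langle Q\rangle$ by $\prod_jH_{\alpha_j}(y_{t+j})$ gives an unbiased estimate, which we denote by $\langle Q\rangle_\sigma$.

Let $u_1,\dots,u_p$ be the coordinates of $(x_0,\dots,x_r)$, and let $u_0=1$. Define the symmetric $N\times N$ matrices
$$G_i=\big(\langle u_i\,x^\alpha x^{\tilde\alpha}\rangle\big)_{\alpha,\tilde\alpha},\qquad \widehat G_i=\big(\langle u_i\,x^\alpha x^{\tilde\alpha}\rangle_\sigma\big)_{\alpha,\tilde\alpha},\qquad 0\le i\le p .$$

The polynomials of Lemma 4.1 never have to be computed. The curve $s\mapsto e^{\mathrm is\,\omega\cdot u}$ starts at the constant function and is generated by multiplication by $\mathrm i\,\omega\cdot u$. By the lemma, the whole curve stays close to $\mathcal P_L$. We can therefore follow it using only the matrices above. The Gram matrix $G_0$ is nearly singular and its estimate may be indefinite, so we work in the leading eigenspace of the estimate.

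> **Algorithm: forecasting with low-rank window representation**
>
> **Input:** $y_1,\dots,y_n$, a degree $M$, a half-length $L$, a threshold $\tau$, and a Lipschitz bound $\Lambda$.
>
> **Output:** a measure $\hat\nu$ and a map $\hat f$.
>
> **Procedure:**
>
> 1. Compute $\widehat G_0,\dots,\widehat G_p$.
> 2. Let $\Gamma$ be the diagonal matrix of the eigenvalues of $\widehat G_0$ that exceed $\tau$, and let $U_1$ hold the corresponding orthonormal eigenvectors. Put $W=U_1\Gamma^{-1/2}$ and $\hat h=W'\widehat G_0e$, where $e$ is the coefficient vector of the constant $1$.
> 3. For $\omega\in\mathbb Z^p$ with $|\omega|\le n$, compute
> $$A_\omega=W'\Big(\sum_{i=1}^p\omega_i\widehat G_i\Big)W,\qquad \hat\chi(\omega)=\hat h'\exp(\mathrm iA_\omega)\,\hat h .$$
> 4. Among probability measures on the grid $(n^{-1}\mathbb Z\cap[-1,1])^p$, choose $\hat\nu$ to minimize the largest absolute real or imaginary part of
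> $$(1+|\omega|)^{-2}\Big(\int e^{\mathrm i\omega\cdot u}\,d\hat\nu-\hat\chi(\omega)\Big)$$
> over these $\omega$.
> 5. Among $\Lambda$-Lipschitz maps $g:I^r\to I^r$, choose $\hat f$ to minimize $\int|(x_1,\dots,x_r)-g(x_0,\dots,x_{r-1})|\,d\hat\nu$.

We use the parameters
$$L=\Big\lfloor\frac{c_1\log n}{\log(2+\sigma)}\Big\rfloor,\qquad \tau=(bB)^{-2L}, \tag{3}$$
where $c_1$ is a small constant.

With this choice $N\le n$. Steps 4 and 5 are linear programs of polynomial size. In step 5 one solves for the values on the grid, extends each coordinate by McShane's formula, and clips it to $[-1,1]$. Thus, for fixed $m$ and $r$, the running time is polynomial in $n$.

## 5 Theoretical results

We first bound the error of $\hat\nu$ and of the forecasts. We then give a lower bound, and finally remove the knowledge of $\sigma$. There are two assumptions.

**(A1)** The signal $x$ belongs to a $(\delta,\theta,C_0)$-expansive set $\Sigma$.

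**(A2)** The signal is a stationary process, and $X_{t+1}=f(X_t)$ for a $\Lambda$-Lipschitz map $f:I^r\to I^r$, where $\Lambda\ge2$.

The algorithm uses the constants in these assumptions, but it does not know $\Sigma$ or $f$. Assumption (A2) allows any invariant measure, including singular measures on fractal sets. Constants below depend only on $m,r,\delta,\theta,C_0,\Lambda$ and the law of $\xi_1$.

**Theorem 5.1.** *There are constants $c_1,c,C>0$ such that the following holds for every signal satisfying (A1), every $\sigma\ge0$, and every $n$ for which (3) gives $L\ge r$. With probability at least $1-n^{-1/2}$,*
$$W_1(\hat\nu,\nu_n)\le Cn^{-\gamma},\qquad\text{where }\gamma=\frac{c}{\log(2+\sigma)} .$$

The proof is in Appendix A.2. The theorem is compatible with Lalley's impossibility result, since it does not locate any individual $x_t$.

**Theorem 5.2.** *Assume (A1) and (A2), and fix $\sigma$. With probability tending to one, uniformly over the systems allowed by the assumptions,*
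$$|\hat f^{\,t}(X_{n+1})-X_{n+1+t}|\le C\Lambda^t\,n^{-\gamma/(4mr)}\qquad\text{for all }t\ge0 .$$
*In particular, the error tends to zero uniformly over $t\le\gamma\log n/(5mr\log\Lambda)$.*

The proof is in Appendix A.3. The next theorem shows that no forecaster achieves a longer horizon, apart from the constant, however smooth the map is.

**Theorem 5.3.** *Let the noise be Gaussian, and fix $\sigma\ge2$ and an integer $\beta\ge1$. For every $n$ there are two systems satisfying (A1) and (A2), with $m=3$, $r=1$ and $(\delta,\theta,C_0,\Lambda)=(\frac15,\frac12,2,8)$, that have the following properties.*

1. *On their common invariant set, the two maps are restrictions of maps whose $C^\beta$ norms are bounded independently of $n$.*
2. *For any forecaster that is given $y_1,\dots,y_n$ and $x_{n+1}$, under one of the two systems, with probability at least $\frac12-o(1)$, the error exceeds $\frac13$ at some lead time*
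$$t\le(2\beta+1)\Big(\Big\lceil\frac{2\log n}{\log\sigma}\Big\rceil+1\Big).$$

The proof is in Appendix A.4. Thus the optimal horizon over this class is of order $\log n/\log\sigma$. The proof of Theorem 5.2 uses nothing about $\hat\nu$ except its $W_1$ error. Hence the exponent in Theorem 5.1 also has the optimal order as $\sigma$ grows.

For the last result, suppose that the noise is Gaussian and that only a bound $\sigma\le\bar\sigma$ is known. Take $L=\lfloor c_2\log n/\log(2+\bar\sigma)\rfloor$, and let $\widehat G_0(s)$ be the matrix computed as if the noise level were $s$. Let $\hat\sigma$ be the largest $s\in[0,\bar\sigma]$ for which all eigenvalues of $\widehat G_0(s)$ are at least $-n^{-1/8}$. The value $s=0$ always qualifies.

**Theorem 5.4.** *Run the algorithm with noise level $\hat\sigma$, half-length $\tilde L=\lfloor c_3L\rfloor$ and threshold $(bB)^{-2\tilde L}$. If $c_2$ and $c_3$ are small enough, the error bounds of Theorems 5.1 and 5.2 hold with probability tending to one, with $\gamma=c/\log(2+\bar\sigma)$ for some constant $c>0$.*

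## 6 Examples

*Hyperbolic sets.* Let $K\subset I$ be a compact hyperbolic set of a diffeomorphism $F$. Two orbits in $K$ that stay sufficiently close during a time interval are exponentially close in its middle (Katok and Hasselblatt, 1995, Section 6.4). This is property (2). The theorems therefore cover Anosov maps, solenoids, horseshoes and all Axiom A attractors, with any invariant measure.

*Expanding maps.* Suppose that $|F(x)-F(z)|\ge\theta^{-1}|x-z|$ whenever $x,z\in K$ and $|x-z|\le\delta$. Iterating this inequality gives (2) for the two-sided orbits of $F$.

*Scalar records.* Suppose that only a Lipschitz function $K\to[-1,1]$ of a hyperbolic system is recorded, and that its delay map of length $r$ is injective on $K$. By compactness, close delay vectors come from close states, so the scalar sequences satisfy (2) with new constants. If the delay map is a smooth embedding, as in Takens (1981), then the induced map $f$ is Lipschitz, as (A2) requires.

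These results have limits. They do not cover nonuniformly hyperbolic maps such as the Hénon map, or sampled flows, which have a neutral direction. The constants in our upper and lower bounds do not match, and the degree $M$ produced by the proof is large.

## Appendix A: Proofs

We use two classical facts. Markov's inequality states that a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has derivative bounded by $d^2$ there. Jackson's theorems state that a $C^\infty$ function on a cube is within $O(d^{-5})$ of a polynomial of degree $d$ in each variable, and that a 1-Lipschitz periodic function is within $C/d$ of a trigonometric polynomial of degree $d$ in each variable.

### A.1 Proof of Lemma 4.1

We assign a cost to polynomial series. We then show that on $\Sigma$, any term of high degree can be rewritten at half its cost.

*Step 1: a partition of unity.* Choose finitely many nonnegative $C^\infty$ functions $q_a$ that sum to $1$ on $I$, such that each set $\{q_a>0\}$ has diameter at most $\delta$. Take a Jackson approximant of degree $d_0$, followed by the differences of successive approximants. This gives $q_a=\sum_{d\ge d_0}q_{a,d}$ uniformly on $I$, where $q_{a,d}$ has degree at most $d$ in each variable.

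The numbers $\kappa_d=\sup_I\sum_a|q_{a,d}|$ satisfy $\kappa_{d_0}\le1+Cd_0^{-5}$, and $\kappa_d\le Cd^{-5}$ for $d>d_0$. Put $R=d_0^2$. The sum below tends to at most $1$ as $d_0\to\infty$, and $b>1$, so we may fix $d_0$ such that
$$\sum_{d\ge d_0}\kappa_d\,(1+d/R)^3\le b. \tag{4}$$

*Step 2: expansion along itineraries.* For a word $v=(v_j)_{|j|<k}$, put $q_v(x)=\prod_{|j|<k}q_{v_j}(x_j)$. Let $\mathcal W_k$ be the set of words for which $q_v$ is positive somewhere on $\Sigma$. For each such word, fix $z^v\in\Sigma$ with $q_v(z^v)>0$. The set $\mathcal W_0$ consists of the empty word, with $q_\emptyset=1$. For $v\in\mathcal W_k$, let $v^-\in\mathcal W_{k-1}$ be its restriction to $|j|<k-1$.

The sequences $z^v$ and $z^{v^-}$ are $\delta$-close on $|j|<k-1$. By (2), shift invariance and $C_0\ge2$,
$$|z^v_i-z^{v^-}_i|\le C_0\theta^{k-1-|i|}\qquad\text{for all }i. \tag{5}$$
For every $x\in\Sigma$ and every continuous function $g$ of finitely many coordinates,
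$$g(x)=g(z^\emptyset)+\sum_{k\ge1}\sum_{v\in\mathcal W_k}q_v(x)\big(g(z^v)-g(z^{v^-})\big). \tag{6}$$
Indeed, the $q_a$ sum to one, and $q_v(x)=0$ for words outside $\mathcal W_k$. Hence the $k$-th partial sum equals $\sum_{v\in\mathcal W_k}q_v(x)g(z^v)$. This is an average of $g$ over sequences in $\Sigma$ that are $\delta$-close to $x$ on $|j|<k$. By (2) it tends to $g(x)$.

*Step 3: the cost.* For a polynomial $P$ in finitely many $x_j$, let $d_j(P)$ be its largest degree in a coordinate of $x_j$. Let $\operatorname{rad}(P)$ be the least $\rho\ge0$ such that $P$ involves only the $x_j$ with $|j|\le\rho$. Define
$$\operatorname{cost}(P)=\|P\|_\infty\,b^{\operatorname{rad}(P)}\prod_j\big(1+d_j(P)/R\big)^3 .$$
The cost of a series of polynomials is the sum of the costs of its terms. A series of finite cost converges absolutely and uniformly.

Let $S$ denote the shift, and let $k\ge1$. Suppose that polynomials $P_v$, $v\in\mathcal W_k$, satisfy $\|P_v\|_\infty\le\lambda$, $d_j(P_v)\le D_j$ and $\operatorname{rad}(P_v)\le\rho$. We claim that for $|i|\le\rho$, the function $\sum_vq_v(S^ix)P_v(x)$ is the sum of a series of cost at most
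$$\lambda\,b^{3k}\,b^\rho\prod_j(1+D_j/R)^3. \tag{7}$$

To see this, expand each factor of $q_v$ as in Step 1. Every choice of degrees $(e_j)_{|j|<k}$ contributes the single polynomial
$$\sum_{v\in\mathcal W_k}P_v(x)\prod_{|j|<k}q_{v_j,e_j}(x_{i+j}).$$
Its supremum is at most $\lambda\prod_j\kappa_{e_j}$, and its radius is at most $\rho+k$. Its degree at site $i+j$ is at most $D_{i+j}+e_j$ for $|j|<k$, and the degree bounds at the other sites are unchanged. Now use $1+(D+e)/R\le(1+D/R)(1+e/R)$, and apply (4) at each of the $2k-1$ sites. This proves (7).

Apply (6) to $\varphi(x_0,\dots,x_r)$, and then use (5) and (7) with constant polynomials $P_v$. It follows that $\varphi$ agrees on $\Sigma$ with a series of cost at most
$$B_0=1+\sum_{k\ge1}C_0\theta^{k-1-r}b^{3k}.$$
This is finite because $\theta b^3=\theta^{1/4}<1$.

*Step 4: removing a high degree.* Let $P$ have $d=d_i(P)\ge1$ at some site $i$, so that $|i|\le\operatorname{rad}(P)$. For $c\in I$, let $P[c]$ be the polynomial obtained by setting $x_i=c$. Markov's inequality gives
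$$\|P[c]-P[\tilde c]\|_\infty\le md^2\,\|P\|_\infty\,|c-\tilde c| .$$
Fix $x\in\Sigma$, and apply (6) at the sequence $S^ix$ to the function $g(z)=P[z_0](x)$. We obtain
$$P(x)=P[z_0^\emptyset](x)+\sum_{k\ge1}\sum_{v\in\mathcal W_k}q_v(S^ix)\,\big(P[z_0^v]-P[z_0^{v^-}]\big)(x).$$
The polynomials $P[\cdot]$ have degree zero at site $i$, and their other degrees and radii are at most those of $P$. By (5) and (7), the right side is a series of cost at most
$$\frac{1+md^2\sum_{k\ge1}C_0\theta^{k-1}b^{3k}}{(1+d/R)^3}\operatorname{cost}(P)\le\frac{C_1R^3}{d}\operatorname{cost}(P),$$
where $C_1$ depends only on $m,\theta,C_0$. Fix an integer $M\ge2C_1R^3$. Then every polynomial with some degree at least $M$ agrees on $\Sigma$ with a series of at most half its cost.

*Step 5: iteration.* Start from the series for $\varphi$. Set aside the terms whose degrees are all less than $M$, rewrite the other terms by Step 4, and repeat on the new terms. After $j$ rounds, the terms still to be processed cost at most $2^{-j}B_0$, so their sum tends to zero uniformly. The terms set aside therefore sum to $\varphi$ on $\Sigma$, and their total cost is at most $2B_0$.

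Let $P$ be the sum of those among them whose radius is at most $L$. They lie in a finite-dimensional space, so $P$ is a polynomial of the required form, and $\|P\|_\infty\le2B_0$. Because of the factor $b^{\operatorname{rad}}$ in the cost, the remaining terms sum to at most $2B_0b^{-L}$ in absolute value. ∎

### A.2 Proof of Theorem 5.1

We bound in turn the errors of the matrices, of the Fourier transform, and of the measure. The signal is fixed throughout.

*Step 1: the matrices.* By scaling, $H_{\alpha_0}(y)=\sum_{\eta\le\alpha_0}h_{\alpha_0,\eta}\,\sigma^{|\alpha_0-\eta|_1}y^\eta$, where $|\cdot|_1$ is the sum of the entries and the coefficients depend only on the law of $\xi_1$. Hence $\mathbb EH_{\alpha_0}(y_t)^2\le C(1+\sigma)^{2m(2M+1)}$ whenever the entries of $\alpha_0$ are at most $2M+1$.

Each entry of $\widehat G_i$ is an unbiased average of $n-2L$ products of $2L+1$ independent factors of this kind. Products whose centers are more than $2L$ apart are independent. Summing the variances of all entries, we obtain a constant $A$ such that, for $r\le L\le n/4$,
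$$\sum_{i=0}^p\mathbb E\|\widehat G_i-G_i\|^2\le\frac{(2+\sigma)^{AL}}{n}. \tag{8}$$
Recall that $\tau^{-4}=(bB)^{8L}$. If $c_1$ is small enough, Chebyshev's inequality shows that with probability at least $1-n^{-1/2}$,
$$\max_i\|\widehat G_i-G_i\|\le\tau^2/2 . \tag{9}$$
The rest of the proof is deterministic. It uses only the weaker bound $\max_i\|\widehat G_i-G_i\|\le\tau^2$.

*Step 2: the low-rank representation.* Let $\Psi$ be the $(n-2L)\times N$ matrix of the monomials evaluated on the clean windows, divided by $\sqrt{n-2L}$. Then $G_0=\Psi'\Psi$. Put $Y=\Psi W$. Since $W'\widehat G_0W=\mathrm{Id}$ and $\|W\|^2\le1/\tau$, we have $\|Y'Y-\mathrm{Id}\|\le\tau\le\frac14$. Consequently $\|Y\|\le2$ and $\|\mathrm{Id}-YY'\|\le1$.

Let $U_2$ hold the discarded eigenvectors. Their eigenvalues are at most $\tau$, so $\|\Psi U_2\|^2\le\tau+\tau^2$. Also $WW'\widehat G_0=U_1U_1'$, which gives
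$$(\mathrm{Id}-YY')\Psi=\Psi U_2U_2'-YW'(G_0-\widehat G_0).$$
Therefore
$$\|(\mathrm{Id}-YY')\Psi\|\le4\sqrt\tau=4(bB)^{-L}. \tag{10}$$

*Step 3: the Fourier transform.* Fix $\omega$ and put $\Omega=1+p|\omega|$. Let $D$ be the diagonal matrix with entries $\omega\cdot(x_t,\dots,x_{t+r})$, $L<t\le n-L$. Then $\|D\|\le\Omega$ and $\Psi'D\Psi=\sum_{i\ge1}\omega_iG_i$. It follows that
$$\|A_\omega-Y'DY\|\le\Omega\tau .$$

Put $g_s=e^{\mathrm isD}\Psi e$ for $0\le s\le1$. These are unit vectors, and $\chi(\omega)=g_0'g_1$ is the Fourier transform of the empirical law of the blocks with $L<t\le n-L$.

Apply Lemma 4.1 to the real and imaginary parts of $\Omega^{-1}e^{\mathrm is\,\omega\cdot u}$. This gives a coefficient vector $w_s$ with $\|w_s\|\le C\Omega B^L$ and $\|g_s-\Psi w_s\|\le C\Omega b^{-L}$. By (10),
$$\|(\mathrm{Id}-YY')g_s\|\le C\Omega b^{-L}. \tag{11}$$

The vector $h_s=Y'g_s$ satisfies
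$$\frac{dh_s}{ds}-\mathrm iA_\omega h_s=\mathrm iY'D(\mathrm{Id}-YY')g_s+\mathrm i(Y'DY-A_\omega)h_s .$$
The right side has norm at most $C\Omega^2b^{-L}$. Since $A_\omega$ is real and symmetric, $e^{\mathrm isA_\omega}$ is unitary. Integrating over $s$ yields
$$\|h_1-e^{\mathrm iA_\omega}h_0\|\le C\Omega^2b^{-L}.$$
Moreover, $h_0=W'G_0e$, so $\|h_0-\hat h\|\le\tau^{3/2}$. By (11), $|\chi(\omega)-h_0'h_1|\le C\Omega b^{-L}$. Together with $\|h_0\|\le2$, these bounds give
$$|\hat\chi(\omega)-\chi(\omega)|\le C(1+|\omega|)^2\,b^{-L}. \tag{12}$$

*Step 4: the measure.* Put $\varepsilon=b^{-L}+L/n$. We may assume $\varepsilon\le1$. Restoring the blocks near the ends of the record changes $\chi(\omega)$ by at most $CL/n$. Rounding all blocks to the grid changes it by at most $p|\omega|/n$. By (12), the rounded version of $\nu_n$ has objective value at most $C\varepsilon$ in step 4 of the algorithm, and hence so does $\hat\nu$. Thus the Fourier transforms of $\hat\nu$ and $\nu_n$ differ by at most $C(1+|\omega|)^2\varepsilon$ at all integer frequencies with $|\omega|\le n$.

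Let $\varphi$ be 1-Lipschitz on $[-1,1]^p$ with $\varphi(0)=0$. Extend it to a 1-Lipschitz, $2\pi$-periodic function bounded by $1$. For $1\le J\le n$, it is within $C/J$ of a trigonometric polynomial of degree $J$, whose coefficients are bounded by a constant. Hence
$$W_1(\hat\nu,\nu_n)\le C/J+CJ^{p+2}\varepsilon .$$
Taking $J=\lfloor\varepsilon^{-1/(p+3)}\rfloor$ gives $W_1(\hat\nu,\nu_n)\le C\varepsilon^{1/(p+3)}$. The theorem follows from (3). ∎

### A.3 Proof of Theorem 5.2

Write $\varepsilon=Cn^{-\gamma}$ for the bound of Theorem 5.1. We may assume $C\ge1$, $\gamma\le1$ and $\varepsilon\le1$. We work on the event $W_1(\hat\nu,\nu_n)\le\varepsilon$.

The loss in step 5 is $(1+\Lambda)$-Lipschitz, and the loss of $f$ vanishes under $\nu_n$. By the minimality of $\hat f$, the function $g=|\hat f-f|$ satisfies
$$\sum_{t=1}^{n-r}g(X_t)\le2(1+\Lambda)\varepsilon n\le4\Lambda\varepsilon n .$$

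Put $h=\varepsilon^{1/(4mr)}$ and $J=\lceil n\sqrt\varepsilon\,\rceil$. Partition $I^r$ into $Q\le3^{mr}\varepsilon^{-1/4}$ cells of diameter at most $h$. Call a cell *full* if it contains at least $J$ of the states $X_1,\dots,X_{n-r}$. Since $g$ is $2\Lambda$-Lipschitz, on a full cell we have
$$g\le4\Lambda\sqrt\varepsilon+2\Lambda h\le6\Lambda h .$$

Fix $0\le s\le\log n$ and put $\tilde J=J+r+s$. If the cell of $X_{n+1+s}$ is not full, then fewer than $\tilde J$ of the $n$ immediate predecessors of this state lie in its cell.

Let $\pi_i$ be the probability that fewer than $\tilde J$ of the $i$ immediate predecessors of a state share its cell. By stationarity, $\pi_i$ does not depend on the time of the state, and it is nonincreasing in $i$. In the list $X_1,\dots,X_{n+1}$, at most $\tilde J$ entries per cell are preceded by fewer than $\tilde J$ entries in the same cell. Taking expectations gives $\sum_{i=0}^n\pi_i\le\tilde JQ$. Hence $\pi_n\le\tilde JQ/n\le C\varepsilon^{1/4}$.

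By a union bound, with probability tending to one, all the states $X_{n+1+s}$ with $s\le\log n$ lie in full cells. The forecast errors then satisfy $E_0=0$ and $E_{s+1}\le\Lambda E_s+6\Lambda h$. Therefore $E_t\le6\Lambda^{t+1}h$ for $t\le\log n$. For larger $t$ this bound exceeds the diameter of $I^r$, since $h\ge n^{-1/4}$ and $\Lambda\ge2$. ∎

### A.4 Proof of Theorem 5.3

The two systems differ by the sign of a small term that depends on the parity of many symbols. Noise hides this parity.

*Step 1: the systems.* Put $k=\lceil2\log n/\log\sigma\rceil$ and $\eta=4^{-\beta(k+1)}$. For a sequence $s$ with entries in $\{-1,0,1\}$, define
$$a_t=\tfrac34\sum_{j\ge0}4^{-j}s_{t+j},\qquad w_t=\mathbf 1\{s_t=0\}\,s_{t+1}\cdots s_{t+k}.$$
If two sequences first differ at position $t+j$, $j\ge0$, their values of $a_t$ differ by between $4^{-j-1}$ and $2\cdot4^{-j}$. In particular, $a_t$ determines $a_{t+1}$ and $w_t$. For $\zeta=\pm1$, define $f_\zeta$ on the states $x_t=(a_t,\cos\psi_t,\sin\psi_t)$ by $a_t\mapsto a_{t+1}$ and
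$$\psi_{t+1}=2\psi_t+\zeta\eta w_t\pmod{2\pi}.$$

The map $a_t\mapsto a_{t+1}$ has slope $4$ on each of three intervals separated by gaps of length $\frac14$. As a function of $a_t$, $w_t$ is constant on pieces separated by at least $4^{-k-1}$. Interpolating with smooth bumps extends $\eta w_t$ to a function whose $C^\beta$ norm is bounded independently of $n$. This proves property 1. The same separations show that $\eta w_t$ is 2-Lipschitz in $a_t$ and that $f_\zeta$ is 8-Lipschitz. McShane's formula extends $f_\zeta$ to $I$ with the same constant.

To check (2), suppose that two orbits of $f_\zeta$ are $\frac15$-close at times $0,\dots,i-1$. Their symbols agree at these times, so their values of $a_0$ differ by at most $2\cdot4^{-i}$. Their angle differences $\Delta_j$ can be taken in $[-0.3,0.3]$. Their values of $w_j$ agree unless $i-j\le k$, in which case $2\eta\le4^{j-i}$. Hence $|\Delta_{j+1}-2\Delta_j|\le4^{j-i}$ for $0\le j\le i-2$, and
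$$|\Delta_0|\le0.3\cdot2^{1-i}+\sum_{j=0}^{i-2}2^{-j-1}4^{j-i}\le2^{-i}.$$
This proves (A1).

For the stationary law, place zeros in $s$ at every $(k+1)$-th position, with a uniformly random phase. Let the other symbols be independent fair signs, and let $\psi_1$ be uniform and independent of $s$. Each $\psi_t$ is then uniform given $s$. The process is therefore stationary, and it extends to all of $\mathbb Z$.

*Step 2: the sign is hidden.* Let $\zeta$ be a fair sign. Reveal each nonzero symbol $s_t$, $1\le t\le n$, independently with probability $\pi$, where $\pi\le1/\sigma$ is the total variation distance between $N(1,\sigma^2)$ and $N(-1,\sigma^2)$. Let $\mathcal O$ consist of:

- the phase, the revealed symbols and their positions;
- all symbols $s_t$ with $t>n$;
- the angle $\psi_1$ and the products $\zeta w_t$ for $1\le t\le n$.

The forecaster's input can be simulated from $\mathcal O$. Indeed, $\mathcal O$ determines $x_{n+1}$ and $\psi_1,\dots,\psi_n$. The two Gaussian laws share a component of mass $1-\pi$, so we can also generate $\tilde s_t=s_t+\sigma Z_t$ for all $t\ge1$, with i.i.d. standard Gaussian $Z_t$. The filter that maps $s$ to $a$ has norm at most one on $\ell^2$. Applied to $\tilde s$, it gives $(a_t)_{t\le n}$ plus Gaussian noise of covariance at most $\sigma^2\mathrm{Id}$. Adding independent Gaussian noise raises the covariance to exactly $\sigma^2\mathrm{Id}$.

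For each zero at a time $t\in[1,n]$, consider the block $\{t+1,\dots,t+k\}\cap[1,n]$. These blocks are disjoint. Let $\mathcal E$ be the event that each of them contains an unrevealed position. This event is determined by $\mathcal O$. The length of the last block is uniform on $\{0,\dots,k\}$, so
$$\mathbb P(\mathcal E^c)\le n\pi^k+\frac1{k+1}\sum_{j\ge0}\pi^j\le\frac1n+\frac2{k+1}=o(1).$$
On $\mathcal E$, flip $\zeta$ together with the first unrevealed symbol of every block. This is a measure-preserving involution that leaves $\mathcal O$ unchanged. Hence, on $\mathcal E$, the sign $\zeta$ is still fair given $\mathcal O$.

*Step 3: the futures separate.* Run $f_+$ and $f_-$ from $x_{n+1}$. The lifted difference of the angles satisfies $\Delta_0=0$ and $\Delta_{t+1}=2\Delta_t+2\eta w_{n+1+t}$. The forcing term is first nonzero at some $t_1\le k$, and afterwards once every $k+1$ steps. Therefore
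$$|\Delta_{t_1+1+i}|\ge2\eta\,2^i\Big(1-\sum_{j\ge1}2^{-j(k+1)}\Big)\ge\eta2^i .$$
Thus $|\Delta_t|$ first reaches $1$ at some $t\le(2\beta+1)(k+1)$. At that time $|\Delta_t|\le2+2\eta<3$, so the two states are at distance at least $\sqrt2\sin\frac12>\frac23$ in the maximum norm. No forecast is within $\frac13$ of both. Averaged over $\zeta$, the probability of failure is at least $\mathbb P(\mathcal E)/2$, which proves property 2. ∎

### A.5 Proof of Theorem 5.4

Let $T_\rho=\exp(\rho\nabla^2/2)$ act on polynomials in the window. For $\rho\ge0$ this is convolution with Gaussian noise of variance $\rho$. The estimate $\langle Q\rangle_s$ is the average of $T_{-s^2}Q$ over the noisy windows.

By (8), if $c_2$ is small, then $\|\widehat G_0(\sigma)-G_0\|\le n^{-1/8}$ with probability tending to one. Since $G_0$ is positive semidefinite, on this event $\rho=\hat\sigma^2-\sigma^2\ge0$. Moreover, $\langle Q\rangle_\sigma=\langle T_\rho Q\rangle_{\hat\sigma}$ for every $Q$.

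Apply Lemma 4.1 to $u_1^M/M$, and subtract $M$ times the approximant from $u_1^M$. This gives $P\in\mathcal P_L$ with
$$\|P\|_\infty\le C,\qquad |P|\le Cb^{-L}\ \text{ on }\Sigma,\qquad \partial_{u_1}^MP=M!\,.$$
In particular, $\langle P^2\rangle_\sigma\le Cb^{-2L}+Cn^{-1/8}B^{2L}$.

Parseval's identity for the Hermite expansion reads
$$T_\rho(P^2)=\sum_\alpha\frac{\rho^{|\alpha|_1}}{\alpha!}\,(\partial^\alpha T_\rho P)^2 .$$
One term of this sum is the constant $M!\,\rho^M$. There are at most $N$ terms, and each is the square of an element of $\mathcal P_L$. The coefficient vector of that element has norm at most $(2+\bar\sigma)^{CL}$, because the operators involved act on one variable at a time and the degrees are at most $M$.

Apply $\langle\cdot\rangle_{\hat\sigma}$ to the identity, and use the eigenvalue bound that defines $\hat\sigma$. This gives
$$\langle P^2\rangle_\sigma\ge\rho^M-n^{-1/8}(2+\bar\sigma)^{CL}.$$
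For small $c_2$, the two bounds on $\langle P^2\rangle_\sigma$ imply $\rho\le Cb^{-2L/M}$.

Now pass to half-length $\tilde L$ and threshold $\tilde\tau=(bB)^{-2\tilde L}$. With probability tending to one, (9) holds for the matrices computed with the true $\sigma$. Let $Q$ be a monomial that defines an entry of one of these matrices. Then
$$\langle Q\rangle_{\hat\sigma}-\langle Q\rangle_\sigma=\langle T_{-\rho}Q-Q\rangle_\sigma .$$
For $\rho\le1$, the polynomial $T_{-\rho}Q-Q$ is a combination of divisors of $Q$, whose coefficients have absolute sum at most $\rho C^{\tilde L}$. Each divisor also defines a matrix entry, so by (9) its estimate is at most $2$ in absolute value.

Replacing $\sigma$ by $\hat\sigma$ therefore changes each matrix by at most $\rho C^{\tilde L}$ in norm, with a larger constant $C$. If $c_3$ is small and $n$ is large, this is at most $\tilde\tau^2/2$. The total error of each matrix is then at most $\tilde\tau^2$. Steps 2–4 of Appendix A.2, and all of Appendix A.3, now apply with $\tilde L$ in place of $L$. ∎
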